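\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cuts}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Price Frontier of an Everlasting Database:\\ Who Must Pay for Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An everlasting database answers an endless stream of statistical queries and charges for them in order to buy fresh samples. We determine which price guarantees it can offer together. At fixed accuracy, it can charge $O(f(M))$ for $M$ non-adaptive queries while its $B$ highest prices sum to $O(g(B))$ if and only if $f(M)+g(B)=\Omega(\sqrt B\log(eM/B))$, under mild regularity conditions. In particular, a cap on the price of a single query raises the optimal non-adaptive cost from $\Theta(\log M)$ to $\Theta(\log^2M)$. A right to refuse a quoted price raises it to $\Omega(\sqrt M)$. For expected costs there is no conflict: one mechanism charges non-adaptive users $O(\log M)$ and every other user $O(\sqrt M)$, whatever answers that user has read. A variant charges $\tilde O(r\log M)$ to users who adapt only $r$ times.
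\end{abstract}

\section{Introduction}

Suppose that a research community shares a server that validates models and findings on held-out data. Some analysts fix their queries in advance, and $O(\log M)$ samples would suffice for $M$ of their queries. Others react to earlier answers, and they may use up $\Omega(\sqrt M)$ samples. The server cannot see who is who. If it is to run forever, it must keep buying data, and someone must pay.

Woodworth, Feldman, Rosset and Srebro \cite{WFRS} proposed to pay for the data by pricing the queries. Their mechanism, \textsc{EverlastingValidation}, charges $O(\log M)$ to non-adaptive users and $\tilde O(\sqrt M)$ to \emph{autonomous} users, who see only their own answers. They point out two shortcomings. First, an analyst who has read other people's results has no guarantee in terms of her own number of queries. Second, a single query can be arbitrarily expensive. Their other mechanism, \textsc{EverlastingTO}, addresses both at the expense of worse exponents for both kinds of user. It was left open whether this loss is necessary, that is, whether non-adaptive users must subsidize adaptive ones.

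We show that the first shortcoming can be removed at no loss in the expected cost, and that the second has an exact price. At fixed accuracy, our results are as follows.

\begin{description}[itemsep=2pt,topsep=3pt]
\item[Cost for Arbitrary Users] There is a valid, self-sustaining database in which a non-adaptive user pays $O(\log M)$ and \emph{every} user pays $O(\sqrt M)$ in expectation. Here $M$ counts only that user's queries, and the user may read the entire history (Theorem~\ref{thm:upper}).
\item[The Price Frontier] A non-adaptive cost of $O(f(M))$ is compatible with a bound of $O(g(B))$ on the sum of the $B$ highest prices exactly when
\[
f(M)+g(B)=\Omega\big(\sqrt B\,\ln(eM/B)\big)\qquad\text{for all }1\le B\le M
\]
(Theorem~\ref{thm:frontier}). The lower bound holds for all mechanisms.
\item[Cost for Slightly Adaptive Users] There is a single database in which a user who plans $M$ queries in $r$ batches, apart from $B$ improvised ones, pays $\tilde O(r\log M+\sqrt B)$ in expectation. It is told none of $M$, $r$ and $B$ (Theorem~\ref{thm:rounds}).
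\end{description}

The table lists some consequences. The last row is Theorem~\ref{thm:quotes}.

\begin{center}
\begin{tabular}{l|l}
Promise made to all analysts & Optimal cost of $M$ non-adaptive queries\\\hline
Any user's $B$ queries cost $O(\sqrt B)$ in expectation & $\Theta(\log M)$\\
No price exceeds a constant & $\Theta(\log^2M)$\\
The $B$ highest prices sum to $O(B^\alpha)$, $\frac12<\alpha\le1$ & $\Theta(\log^{2\alpha/(2\alpha-1)}M)$\\
The $B$ highest prices sum to $O(\sqrt B)$ & $\Theta(\sqrt M)$\\
A quoted price may be refused & $\tilde\Theta(\sqrt M)$
\end{tabular}
\end{center}

\paragraph{Relationship to prior work}
The model is that of \cite{WFRS}. It builds on work on answering a fixed number of adaptive queries \cite{DFH1,DFH2,BNS}. Later work treats validation of guessed answers \cite{RRSSTW} and growing datasets \cite{MR}. Gribelyuk et al.\ \cite{GLL} recently showed that $\tilde O(\sqrt M/\tau+1/\tau^2)$ samples suffice for $M$ adaptive queries at accuracy $\tau$. These results concern the needs of the whole query stream, whereas we ask how those needs can be divided among unidentified users. Our bounds are tight in $M$ and $B$ but not in $\tau$: the lower bound scales as $1/\tau$ and the upper bounds as $1/\tau^2$.

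Our lower bound uses the encrypted queries of Hardt and Ullman \cite{HU} and the accusation strategy of interactive fingerprinting codes \cite{Tardos,SU15}. Steinke and Ullman \cite{SU17} proved an $\Omega(\sqrt k\log d)$ bound for privately selecting $k$ of $d$ items, and the idea of gaining a logarithm from a concentrated prior is theirs. Lyu and Talwar \cite{LT} prove bounds of a similar product form for adaptive data analysis on finite domains. A database need not be private, however, and it may recognize an attack and bill the attacker for more data. The new step is to fingerprint its \emph{prices}, hiding the attack among non-adaptive queries.

\section{Model formulation}

There is an unknown distribution $\D$ on a space $\X$. A query is a function $q:\X\to[0,1]$. We write $\D[q]$ for its mean and $S[q]$ for its average on a sample $S$. At step $i$, a randomized querying rule chooses $q_i$ from the history of queries, answers and prices. The database returns an answer $A_i$ and a price $P_i\ge0$. It may buy independent samples from $\D$ at any time, at unit cost. All guarantees must hold for every distribution and every sequence of querying rules.

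A mechanism is \textbf{valid} if, with probability at least $1-\beta$, we have $|A_i-\D[q_i]|\le\tau$ for all $i$. It is \textbf{self-sustaining} with initial budget $\Gamma$ if by the end of each step $i$ it has bought at most $\Gamma+\sum_{k\le i}P_k$ samples. An \textbf{everlasting database} has both properties.

A \textbf{user} with $M$ queries is a set of at most $M$ steps. Whether step $i$ belongs to the user may depend on the history and on $q_i$, but is settled before the database responds. The user's queries are unrestricted. The user is \textbf{non-adaptive} if its steps and queries are chosen in advance. The database is never told which steps belong to which user.

A database has \textbf{non-adaptive cost} $f$ if every non-adaptive user with $M$ queries pays at most $f(M)$ in expectation. It has \textbf{peak cost} $g$ if
\[
\E\Big[\sup_{|J|=B}\ \sum_{i\in J}P_i\Big]\le g(B)\qquad\text{for all }B.
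\]
A price cap $c$ gives peak cost $cB$. More generally, a probability-one bound on what any $B$ queries cost is a bound on the peak cost.

Call a function $f$ on the positive integers \emph{regular} if $f(x)$ is nondecreasing and $f(x)/x$ is nonincreasing. Throughout, $f$ and $g$ are regular and satisfy
\[
f(M)\ge\ln(eM),\qquad g(B)\ge\sqrt B .
\]
These growth rates are necessary even in isolation \cite{WFRS,SU15}. We allow $g\equiv\infty$, meaning that no peak cost is promised.

\section{\textsc{MeteredRound}}\label{sec:round}

Our mechanisms work in rounds. A round answers queries from a holdout $T$, and it has a bill $b$ to collect before $T$ wears out.

A \textbf{ruler} $\Cuts$ is a set with exactly one point, called a cut, in each interval $[k\tau/2,(k+1)\tau/2)$, $k\in\mathbb Z$. The cuts divide the line into cells of length less than $\tau$. Given finitely many open intervals of total length less than $\tau/2$, there is a ruler that avoids them: take the smallest available point for each $k$.

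The round reports only which cell contains a noisy version of $T[q]$. The noise is a multiple of a variable $\xi$ with density $\frac32(1-|x|)^2$ on $[-1,1]$. If $T[q]$ is far from every cut, changing one point of $T$ cannot affect the answer. We will choose rulers that avoid the likely values of non-adaptive queries.

Queries near a cut do wear out $T$ and should be charged. But the price also reveals information about $T$, so it must pay for its own leakage as well. The next definition captures this. Write $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

\begin{definition}
Let $v\ge1$. A \textbf{$v$-meter} is a family $(\mu_D)_{D\ge0}$ of distributions on a finite subset of $[0,1]$, with means $m(D)$, such that
\begin{enumerate}[label=(M\arabic*),noitemsep,topsep=2pt]
\item $h^2(\mu_D,\mu_{D'})\le160\,v^2(D-D')^2\,m(D)$ whenever $|D-D'|\le1/v$;
\item $m(D)\ge1/(12v^2)$ for $D\le2$;
\item $e^{-3v}\le m(D)\le3/v^2$ for all $D$.
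\end{enumerate}
\end{definition}

A draw from $\mu_D$ is the query's \emph{share} of the bill. In the algorithm below, the ruler may depend on the query, the history, and any samples other than $T$ and $V$.

\begin{algorithm}[H]
\caption{\textsc{MeteredRound}$(u,n,\mu,b)$}
\begin{algorithmic}[1]
\STATE Buy $T,V\sim\D^n$
\FOR{each query $q$, with its ruler $\Cuts$}
\STATE If $|T[q]-V[q]|>u/2$, output $V[q]$, charge nothing, and \textbf{abort}
\STATE Draw $\xi$ and output the midpoint of the cell containing $T[q]+u\xi$
\STATE Set $D=\dist(T[q],\Cuts)/u$, draw a share $w\sim\mu_D$, and charge $bw$
\STATE If the shares drawn in this round sum to at least $1$, \textbf{complete}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The round ends when it aborts or completes. Call it \textbf{sound} if $|V[q]-\D[q]|\le u/4$ for every query it receives. In the next two lemmas, $\mu$ is a $v$-meter, $u\le\tau/40$ and $n\ge10^5v/u^2$. Both hold conditionally on everything that precedes the round.

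\begin{lemma}\label{lem:sound}
The round ends almost surely, and it is sound with probability at least $1-e^{-6v}$. In a sound round all answers are $\tau$-accurate, and every query that reaches line 5 has $D\ge\dist(\D[q],\Cuts)/u-1$.
\end{lemma}

\begin{lemma}\label{lem:abort}
The round aborts with probability at most $1/5$.
\end{lemma}

We will use two meters.

\begin{lemma}\label{lem:meters}
Both of the following are $v$-meters.
\begin{description}[itemsep=2pt,topsep=2pt]
\item[Flat meter] Let $K\ge1$ be an integer, $L\ge1$ and $v^2=KL^2$. The share is $1/K$ with probability
\[
\frac1{2L^2}\exp\big(-L\min\{1,(D-2)_+\}\big),
\]
and is $0$ otherwise.
\item[Graded meter] Let $v=2^s$ for an integer $s\ge0$, and put $d=\min\{s,(D-2)_+\}$. With probability $\exp(-2^d)$ the share is $4^{\lfloor d+\xi\rfloor}/v^2$, for a fresh $\xi$. Otherwise it is $0$.
\end{description}
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:round}. The flat meter shows the main idea. To spare non-adaptive users, the probability of a charge must fall by a factor $e^{L}$ over a unit range of $D$. A charge therefore reveals about $L^2$ times as much as a noisy answer. We compensate by charging only about one in $L^2$ of the queries near a cut. Each charge is then $L^2$ times larger, but the bound $b/(2v^2)$ on the expected price does not depend on $L$.

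\section{\textsc{EverlastingMeter} and pricing}\label{sec:chain}

We now chain rounds of different sizes. For a parameter $\nu\in\{0,3\}$ and each \emph{scale} $s\ge0$, set
\[
n_0=\left\lceil\frac{1.6\cdot10^8}{\tau^2}\right\rceil,\qquad n_s=n_02^s(s+1)^{2\nu},\qquad u_s=\frac{\tau}{40(s+1)^\nu},\qquad b_s=12n_{s+1}.
\]
A round at scale $s$ uses a $2^s$-meter $\mu^{(s)}$, so the hypotheses of Lemmas~\ref{lem:sound} and~\ref{lem:abort} hold. It may buy up to $4n_s$ further samples for choosing rulers. Note that $2n_s\le n_{s+1}\le128n_s$.

\begin{algorithm}[H]
\caption{\textsc{EverlastingMeter}$(\tau,\beta)$}
\begin{algorithmic}[1]
\STATE Set $s=s_0=\lceil\log_4(1/\beta)\rceil$ and start with budget $\Gamma=12n_{s_0}$
\WHILE{$s\ge0$}
\STATE Run \textsc{MeteredRound}$(u_s,n_s,\mu^{(s)},b_s)$
\STATE Increase $s$ by one if it completes, and decrease $s$ by one if it aborts
\ENDWHILE
\STATE Give up: answer $0$ to all remaining queries, free of charge
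\end{algorithmic}
\end{algorithm}

The first three results hold for any choice of meters and rulers.

\begin{lemma}\label{lem:walk}
The mechanism gives up with probability at most $4^{-s_0-1}$. The expected number of rounds at scale $s$ is at most $2\min\{1,4^{s-s_0}\}$. Moreover:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item The expected revenue from all rounds at scales below $t$ is at most $96n_t$.
\item Suppose that each round at scale $s$ is ``exceptional'' with conditional probability at most $e^{-6\cdot2^s}$. Then the expected revenue from exceptional rounds is $O(n_0)$. This applies in particular to unsound rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:abort}, the value of $4^{-s}$ is a supermartingale from round to round, since $\frac15\cdot4+\frac45\cdot\frac14=1$. So the scale ever falls $k$ below its current value with probability at most $4^{-k}$. After a round starts at scale $s$, the probability of a later round at that scale is thus at most $\frac15+\frac45\cdot\frac14=\frac25$. This proves the first two claims.

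The shares in a round sum to less than $2$, so its revenue is at most $24n_{s+1}$. The revenue in (a) is therefore at most $48\sum_{s<t}n_{s+1}\le96n_t$. The revenue in (b) is at most $48\sum_sn_{s+1}e^{-6\cdot2^s}=O(n_0)$.
\end{proof}

\begin{theorem}[Validity]\label{thm:valid}
With probability at least $1-\beta$, all answers of \textsc{EverlastingMeter} are $\tau$-accurate.
\end{theorem}
\begin{proof}
An error requires giving up or an unsound round. By Lemmas~\ref{lem:sound} and~\ref{lem:walk}, this has probability at most $4^{-s_0-1}+\sum_s2\cdot4^{s-s_0}e^{-6\cdot2^s}\le4^{-s_0}\le\beta$.
\end{proof}

\begin{theorem}[Sustainability]\label{thm:sustain}
\textsc{EverlastingMeter} is self-sustaining.
\end{theorem}
\begin{proof}
By induction, a round at scale $s$ starts with capital at least $12n_s$. It spends at most $6n_s$. If it aborts with $s\ge1$, at least $6n_s\ge12n_{s-1}$ remains. If it completes, it has collected at least $12n_{s+1}$.
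\end{proof}

To attain target costs $f$ and $g$, take $\nu=0$ and write $u=\tau/40$. Let $K_s$ be the largest integer $K\ge1$ with $g(K)\le2^s$, or $K_s=1$ if there is none. Since $g(K)\ge\sqrt K$, we have $K_s\le4^s$. At scale $s$, use the flat meter with parameters $K_s$ and $L_s=2^s/\sqrt{K_s}$. Each round buys one more sample $S\sim\D^{n_s}$, and the ruler for $q$ avoids the interval $(S[q]-5u,\,S[q]+5u)$.

\begin{theorem}[Cost]\label{thm:upper}
Suppose that $f(M)+g(B)\ge2\sqrt B\ln(eM/B)$ for all $1\le B\le M$. Then the mechanism just described has the following guarantees, with absolute implied constants.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item Every user with $M$ queries pays $O(\sqrt M/\tau^2)$ in expectation.
\item The peak cost is $O(g/\tau^2)$, and every price is $O(g(1)/\tau^2)$ with certainty.
\item The non-adaptive cost is $O(f/\tau^2)$.
\end{enumerate}
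In particular, taking $g\equiv\infty$ gives (i) together with non-adaptive cost $O(\ln(eM)/\tau^2)$.
\end{theorem}
\begin{proof}
Here $b_s=24n_02^s$. Given everything that precedes the draw of its share, a query at scale $s$ has expected price
\begin{equation}\label{eq:rate}
b_sm(D)\le12n_02^{-s}\ \text{ always},\qquad b_sm(D)=12n_02^{-s}e^{-L_s}\ \text{ if }D\ge3.
\end{equation}
In each part we choose a scale $t$ and bound all payments at lower scales by $96n_02^t$, using Lemma~\ref{lem:walk}(a).

(i) Take $t=\lfloor\log_2\sqrt M\rfloor$. By \eqref{eq:rate}, the user's expected payment at scales $s\ge t$ is at most $12n_0M2^{-t}=O(n_0\sqrt M)$.

(ii) Assume that $g$ is finite. By definition $g(K_s+1)>2^s$, so every price at scale $s$ is at most
\[
\frac{b_s}{K_s}\le48n_0\,\frac{g(K_s+1)}{K_s+1}\le48n_0\,g(1).
\]
Let $t$ be least with $2^t\ge g(B)$. For $s\ge t$ we have $K_s\ge B$, so regularity bounds each price by $48n_0g(B)/B$. Any $B$ prices at these scales sum to at most $48n_0g(B)$.

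(iii) Put $M_s=\lceil K_se^{L_s}\rceil$. We claim that $f(M_s)\ge2^s$. If $g(K_s)\le2^s$, the hypothesis gives
\[
f(M_s)\ge2\sqrt{K_s}\,L_s-g(K_s)\ge2^s.
\]
Otherwise $K_s=1$, and $f(M_s)\ge\ln M_s\ge L_s=2^s$.

Let $t$ be least with $2^t>f(M)$, and consider $s\ge t$. Then $M_s>M$, because $f$ is nondecreasing. Also $e^{-L_s}\le2K_s/M_s\le2\cdot4^s/M_s$. By \eqref{eq:rate}, a query with $D\ge3$ has expected price at most
\[
24n_0\frac{2^s}{M_s}\le24n_0\frac{f(M_s)}{M_s}\le24n_0\frac{f(M)}M .
\]
Such queries cost the user at most $24n_0f(M)$ in expectation.

It remains to bound the cost of queries with $D<3$. Condition on the user's $M$ queries. Call a round at scale $s\ge t$ exceptional if $|S[q]-\D[q]|>u$ for one of them. Since $2^s>\ln(eM)$, Hoeffding's inequality bounds the probability of this by $2Me^{-2n_su^2}\le e^{-6\cdot2^s}$. In any other round at these scales, all of the user's queries have $\dist(\D[q],\Cuts)\ge4u$. If that round is sound, they have $D\ge3$ by Lemma~\ref{lem:sound}. Exceptional and unsound rounds contribute $O(n_0)$ by Lemma~\ref{lem:walk}(b).
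\end{proof}

\paragraph{Relationship to prior work on adaptive data analysis}
Checking against a second sample that can only end the round, and using bounded noise, are both taken from \textsc{ValidationRound} \cite{WFRS}. Dagan and Kur \cite{DK} used smooth bounded noise to remove logarithmic factors. Paying only for queries that fail a test is the principle of \textsc{Thresholdout} \cite{DFH2} and of target charging \cite{CL}. Rounding to a grid whose cuts are far from the mean appears, with a random grid, in replicable learning \cite{ILPS}. \textsc{EverlastingTO} charges the high price for every failed test, which is why protecting non-adaptive users worsens its exponent for adaptive ones. Our round separates the answer from the charge and makes charges rare.

\section{Optimality}\label{sec:lower}

We now show that the condition in Theorem~\ref{thm:upper} is necessary up to a constant factor. The lower bound needs the cost guarantees to hold only with constant probability. In this section $\X$ is infinite, $\tau\le1/20$ and $\beta\le1/100$.

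\begin{theorem}[Lower bound]\label{thm:lower}
Let $B\ge1$ and $M\ge1600B$ be integers, and let $F>0$ and $G\ge0$. Suppose that an everlasting database with initial budget $\Gamma$ guarantees that
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item each non-adaptive user with $M$ queries pays at most $F$ with probability at least $0.99$, and
\item the $B$ highest of the first $M$ prices sum to at most $G$ with probability at least $0.99$.
\end{enumerate}
Then
\[
\Gamma+F+G\ \ge\ \frac{\sqrt B\,\ln(M/B)}{40000\,\tau}.
\]
\end{theorem}

The attack mixes unbiased random queries, the \emph{decoys}, with biased ones, the \emph{probes}. The database must react to a strongly biased probe by giving a high answer. It must rarely react to a decoy, with either a high answer or a high price. Its tendency to react therefore rises steeply with the bias. It can sense the bias only through its own samples, so each reaction says a great deal about which points it holds.

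\begin{proof}
Set
\[
x=\Gamma+F+G,\quad\theta=\frac{8x}B,\quad n=\lfloor17x\rfloor,\quad\gamma=5\tau,\quad\lambda=\frac1\gamma\ln\frac M{40B},\quad H=100\sqrt B,
\]
and let $N$ be sufficiently large in terms of $n$, $M$ and $\tau$.

\emph{The distribution.} Identify a subset of $\X$ with $[N]\times\{0,1\}^M$. Draw independent uniform keys $\kappa_1,\dots,\kappa_N\in\{0,1\}^M$, and let $\D$ be uniform on the points $(j,\kappa_j)$. To give these points the values $z_{i1},\dots,z_{iN}\in\{0,1\}$ at step $i$, set $c_{ij}=z_{ij}\oplus\kappa_j(i)$ and ask the query $q_i(j,\kappa)=c_{ij}\oplus\kappa(i)$, extended by zero to the rest of $\X$.

\emph{The attack.} Each $j\in[N]$ has a score $Z_j$, initially zero, and is \emph{accused} once $Z_j\ge H$. For $i=1,\dots,M$, do the following.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item With probability $1/2$ set $t_i=0$ (a decoy). Otherwise let $t_i$ be the minimum of $\gamma$ and an exponential variable of rate $\lambda$ (a probe). Put $p_i=\frac12+t_i\le\frac34$.
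\item Draw independent uniform $U_{ij}\in[0,1]$. Set $z_{ij}=\mathbf 1\{U_{ij}\le\frac12\}$ if $j$ is accused, and $z_{ij}=\mathbf 1\{U_{ij}\le p_i\}$ otherwise. Ask $q_i$.
\item Define a weight $w_i$. If $\sum_{k<i}w_k\ge B$, set $w_i=0$. Otherwise call step $i$ \emph{active}, and set
\[
w_i=\begin{cases}1&\text{if }A_i>\frac12+2\tau,\\ \min\{1,P_i/\theta\}&\text{otherwise.}\end{cases}
\]
\item If $0<t_i<\gamma$, add $w_i\dfrac{z_{ij}-p_i}{p_i(1-p_i)}$ to the score of every unaccused $j$.
\end{enumerate}
Let $W$ be the total weight and $W_0$ the weight of the decoys. We always have $W<B+1\le2B$ and $Z_j\le H+2$.

\emph{The database can afford only $n$ samples.} Fix the keys and all $t_i$ and $U_{ij}$. Then $\D$ is fixed, and the attack is a sequence of deterministic querying rules. A decoy does not depend on who is accused, so the decoys form a non-adaptive user. Apply the guarantees and average over the fixed values. With probability at least $0.97$, all answers are accurate, the decoys cost at most $F$, and the $B$ highest of the $M$ prices sum to at most $G$. Call this event $\mathcal E$.

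An active step with $P_i\ge\theta$ has weight $1$, so there are at most $B$ such steps. Every other active step has $P_i\le\theta w_i$. On $\mathcal E$, the number of samples bought by the end of the last active step is therefore at most $\Gamma+G+2B\theta\le17x$.

Define a truncated database that follows the real one until it asks for sample $n+1$, and from that step on returns answer $0$ and price $0$. Run the attack on both with the same randomness. On $\mathcal E$, the two runs agree on all active steps. From now on, all variables refer to the truncated run.

\emph{What the database sees.} Draw its $n$ samples in advance, and let $I\subseteq[N]$ be the set of their indices. Let $\mathcal F_{i-1}$ be generated by these samples, the database's coins, and all $t_k,z_{kj},c_{kj}$ with $k<i$. Given $\mathcal F_{i-1}$, the key bits $\kappa_j(i)$ for $j\notin I$ are uniform. Hence the vector $(c_{ij})_{j\notin I}$ is uniform and independent of $t_i$ and of all the $z_{ij}$. It follows that, given $\mathcal F_{i-1}$,
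\begin{equation}\label{eq:view}
w_i\text{ is a function of }(z_{ij})_{j\in I}\text{ and of independent randomness.}
\end{equation}

\emph{Scores of sampled points.} Let $\psi(t)=\E[w_i\mid\mathcal F_{i-1},t_i=t]$. By \eqref{eq:view}, $\psi$ is a polynomial. Differentiating the product Bernoulli law gives
\[
\psi'(t)=\E\Big[w_i\sum_{\text{unaccused }j\in I}\frac{z_{ij}-p_i}{p_i(1-p_i)}\ \Big|\ \mathcal F_{i-1},\,t_i=t\Big].
\]
Integrating by parts, the conditional expected increase of $\sum_{j\in I}Z_j$ at step $i$ is
\[
\frac12\int_0^\gamma\lambda e^{-\lambda t}\psi'(t)\,dt
=\frac\lambda2\Big(\int_0^\gamma\lambda e^{-\lambda t}\psi(t)\,dt+e^{-\lambda\gamma}\psi(\gamma)-\psi(0)\Big).
\]
The right side equals $\lambda\,\E[w_i(\mathbf 1\{t_i>0\}-\mathbf 1\{t_i=0\})\mid\mathcal F_{i-1}]$. Summing over $i$,
\begin{equation}\label{eq:score}
\lambda\,\E[W-2W_0]=\E\sum_{j\in I}Z_j\le n(H+2).
\end{equation}

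\emph{Few points are accused.} Condition on $\mathcal F_0$ and take $j\notin I$. By \eqref{eq:view}, $z_{ij}$ is independent of $w_i$ given $\mathcal F_{i-1}$ and $t_i$. So $Z_j$ is a martingale, and its final second moment is at most $\frac{16}3\E\sum_iw_i^2\le11B$. By the maximal inequality, $j$ is accused with probability at most $11B/H^2=0.0011$. The expected fraction of accused points is at most $0.0011+n/N\le0.002$.

\emph{Most of the weight falls on probes.} Each of the following has probability at least $0.99$.
\begin{itemize}[noitemsep,topsep=2pt]
\item At most $N/5$ points are ever accused. This is Markov's inequality.
\item Every $\D[q_i]$ is within $\tau/2$ of $\frac12+t_i\phi_i$, where $\phi_i$ is the fraction unaccused before step $i$. This follows from Hoeffding's inequality for large $N$.
\item At least $B$ steps have $t_i=\gamma$. Their number is binomial with mean $Me^{-\lambda\gamma}/2=20B$, so Chernoff's bound applies.
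\end{itemize}
Suppose that these three events and $\mathcal E$ all hold, which has probability at least $0.94$. An active step with $t_i=\gamma$ has $A_i\ge\frac12+4\tau-\frac\tau2-\tau>\frac12+2\tau$, and so has weight $1$. If we had $W<B$, every step would be active and at least $B$ steps would have weight $1$, a contradiction. Hence $W\ge B$. An active decoy has $A_i\le\frac12+\frac32\tau$, so $W_0\le F/\theta\le B/8$. Thus $W-2W_0\ge3B/4$.

In all cases $W-2W_0\ge-2B$. Therefore
\[
\E[W-2W_0]\ge0.94\cdot\tfrac34B-0.06\cdot2B\ge B/2 .
\]
Since $M\ge1600B$, we have $\lambda\ge\ln(M/B)/(10\tau)$. Now \eqref{eq:score} gives
\[
\frac{B\ln(M/B)}{20\tau}\le17x\cdot102\sqrt B,
\]
which proves the theorem.
\end{proof}

\begin{theorem}[The price frontier]\label{thm:frontier}
Fix $\tau$ and $\beta$. An everlasting database with non-adaptive cost $O(f)$ and peak cost $O(g)$ exists if and only if, for some $c>0$,
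\[
f(M)+g(B)\ge c\sqrt B\,\ln(eM/B)\qquad\text{for all }1\le B\le M.
\]
When one exists, it can also charge every user with $M$ queries $O(\sqrt M)$ in expectation.
\end{theorem}
\begin{proof}
For sufficiency, multiply $f$ and $g$ by $\max\{1,2/c\}$ and apply Theorems~\ref{thm:valid}--\ref{thm:upper}. For necessity when $M\ge1600B$, apply Markov's inequality and Theorem~\ref{thm:lower}. The constant $\Gamma$ is absorbed because $f\ge1$. When $M<1600B$, the condition follows from $g(B)\ge\sqrt B$.
\end{proof}

For example, let $g(B)=B^\alpha$ with $\frac12<\alpha\le1$, and put $a=2\alpha/(2\alpha-1)$. By Young's inequality, the condition holds for the regular function $f(M)=(a+\ln M)^a$. Conversely, taking $B$ to be a small constant times $\ln^{a/\alpha}M$ shows that $f=\Omega(\log^aM)$ is necessary. The case $\alpha=1$, with the sure bound in Theorem~\ref{thm:upper}(ii), gives $\Theta(\log^2M)$ under a price cap. For $g(B)=\sqrt B$, the condition holds with $f(M)=2\sqrt M$, and taking $B$ to be a small constant times $M$ shows that this order is necessary.

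The frontier also limits the range of the guarantees for \textsc{EverlastingTO}. Theorems 8 and 9 in the arXiv version of \cite{WFRS} state non-adaptive cost $O(\ln^{1/p}M)$ and a sure cost $O(B^{1/(2-3p)})$ for all $p<2/3$. For $p>1/2$ these cannot both hold for every user, since $B=1$ gives a price cap. The proof there assumes that prices do not increase over time, whereas the high price grows roughly as the dataset size to the power $2p-1$. For $p<1/2$, the optimal exponent is $1/(2-2p)$.

Finally, a database might quote the price first and let the analyst withdraw the query, with no payment and no answer. This removes the discount for non-adaptive users.

\begin{theorem}[Refusable quotes]\label{thm:quotes}
Let $M\ge1600$ and $F>0$. Suppose that an everlasting database lets analysts refuse quotes, and that each non-adaptive user who makes $M$ queries and accepts every quote pays at most $F$ with probability at least $0.99$. Then $\Gamma+F=\Omega(\sqrt M/\tau)$.
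\end{theorem}
\begin{proof}
Run the attack with $G=0$ and $B=\lfloor M/1600\rfloor$. Withdraw each probe quoted at $\theta$ or more, and accept all other quotes. An active step quoted at $\theta$ or more has weight $1$, whether or not it is answered. Lower quotes are accepted for probes and decoys alike. So \eqref{eq:view} still holds. Drop the condition on the highest prices from $\mathcal E$. On $\mathcal E$, the revenue from active steps is at most $F+\theta W$, so again at most $17x$ samples are bought. The rest of the proof is unchanged.
\end{proof}

This is tight in $M$ up to logarithms. Charging $\tilde O(1/\sqrt i)$ for the $i$th accepted query pays for the mechanism of \cite{BNS} on blocks of doubling length, with summable failure probabilities.

\section{An alternative meter: slightly adaptive users}\label{sec:rounds}

Many analysts plan a study, read the results, and then plan another. Woodworth et al.\ \cite{WFRS} ask what slightly adaptive users would be charged. We formalize such users as follows.

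An \textbf{$(M,r,B)$-user} makes at most $M$ queries. Up to $r\ge1$ times, at moments of its choosing, it reads the entire history and writes down a list of queries. The lists contain at most $M$ queries in total. All but at most $B$ of the user's queries come from a list written earlier. Which listed query to ask, and when, may be decided adaptively.

With a private server, $r$ batches could be answered by sample splitting at cost $O(r\log M/\tau^2)$. \textsc{EffectiveRounds} \cite{DFH1} achieves a similar bound without being told the batches, but its $r$ counts the rounds of the whole stream. In a shared database, that count can be unbounded even if our user adapts once.

We keep samples of many sizes, replace the small ones often, and let the ruler avoid all of their estimates. A query is then cheap if \emph{any} of the estimates is accurate, and the database need not find out which.

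Take $\nu=3$ and use the graded meter. Put
\[
k_j=n_02^jj^4,\qquad\delta_j=\frac\tau{40j^2}.
\]
A round at scale $s$ starts by buying samples $S_j\sim\D^{k_j}$ for $1\le j\le s$. It replaces $S_j$ by a fresh copy whenever the revenue collected since that sample was bought reaches $10^4j^2k_j$. Since $j^2k_j\le n_s$ and $2b_s\le3072n_s$, all these samples cost at most
\[
\sum_{j=1}^s\Big(k_j+\frac{2b_s}{10^4j^2}\Big)\le4n_s,
\]
as Section~\ref{sec:chain} requires. The ruler for $q$ avoids the intervals $(S_j[q]-5\delta_j,\,S_j[q]+5\delta_j)$, whose total length is at most $\pi^2\tau/24<\tau/2$.

\begin{theorem}[Cost for slightly adaptive users]\label{thm:rounds}
This mechanism is an everlasting database. Every $(M,r,B)$-user pays $O\big(y\ln^{12}(ey)/\tau^2\big)$ in expectation, where $y=r\ln(eM)+\sqrt B$.
\end{theorem}

The proof is in Appendix~\ref{app:rounds}. A user whose list overfits the current $S_j$ soon pays for a new copy, which is independent of the list. The graded meter keeps the charges small in the meantime.

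\section{Potential applications}

For the organizer of a machine learning challenge or a replication service, the relevant guarantee depends on how payment is collected. If participants, or institutions acting for them, commit to the price before seeing it, then expected cost is the natural measure. Results can then be published at once, and a reader who builds on them keeps a guarantee in terms of her own number of queries.

If each participant needs a fixed ceiling per query, the non-adaptive cost must grow to order $\log^2M$, and Theorem~\ref{thm:upper} attains this. Free quotes should not be offered. By Theorem~\ref{thm:quotes}, an attacker could use them to wear out the data at other people's expense.

\section{Conclusion and extensions}

At fixed accuracy, we have determined up to constant factors the tradeoff between non-adaptive cost and peak cost. We have also shown that for expected costs no tradeoff is needed.

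Several questions remain. Our upper and lower bounds differ by a factor of $1/\tau$. The result of \cite{GLL} suggests that the upper bounds can be improved, but we have not shown this. Our cost bounds are in expectation, so they give only Markov-type tail bounds, whereas the bounds of \cite{WFRS} for autonomous users depend polylogarithmically on $1/\beta$. Our constants are large, the initial budget is $\tilde O(\beta^{-1/2})/\tau^2$, and samples are retired after each round. Finally, the lower bound needs an unbounded domain, since on a fixed finite domain finitely many samples answer all queries forever.

\begin{thebibliography}{99}
\bibitem{WFRS} B. Woodworth, V. Feldman, S. Rosset, and N. Srebro. The everlasting database: Statistical validity at a fair price. \emph{NeurIPS}, 2018. arXiv:1803.04307.
\bibitem{DFH1} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
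\bibitem{DFH2} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{BNS} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{RRSSTW} R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, and B. Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. \emph{AISTATS}, 2020.
\bibitem{MR} N. G. Marchant and B. I. P. Rubinstein. Adaptive data analysis for growing data. \emph{NeurIPS}, 2025.
\bibitem{GLL} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem{HU} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
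\bibitem{Tardos} G. Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55(2), 2008.
\bibitem{SU15} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem{SU17} T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. \emph{FOCS}, 2017.
\bibitem{LT} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. \emph{STOC}, 2025.
\bibitem{DK} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. \emph{COLT}, 2022.
\bibitem{CL} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
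\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:round}}\label{app:round}

The quantity $h^2$ is subadditive over products and does not increase under post-processing. We need two estimates. First, the square root of the density of $\xi$ has a derivative of squared $L^2$ norm $3$. Hence
\begin{equation}\label{eq:shift}
h^2(\xi,\xi+\Delta)\le3\Delta^2 .
\end{equation}
Second, if $p,p'\le\frac12$ and $|\ln(p'/p)|\le\epsilon\le1$, then
\begin{equation}\label{eq:bern}
h^2\big(\mathrm{Ber}(p),\mathrm{Ber}(p')\big)\le2\big(\sqrt p-\sqrt{p'}\big)^2\le2p\,(e^{\epsilon/2}-1)^2\le p\epsilon^2 .
\end{equation}
The first inequality holds because $\sqrt{1-p}+\sqrt{1-p'}\ge\sqrt p+\sqrt{p'}$.

Condition on the past, on the analysts' randomness, and on all samples used for rulers, which may be drawn in advance. Each query and ruler is then a fixed function of the \emph{transcript}, by which we mean the sequence of answers and shares so far in the round.

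The \emph{unchecked run} is the round with line 3 deleted. It does not depend on $V$. With the same randomness, the queries of the real round form a prefix of the queries of the unchecked run. Let $\eta$ be the length of the unchecked run, and let $D_i$ be the value of $D$ at its $i$th step. The shares sum to less than $2$. So for every fixed $T$, using (M3),
\begin{equation}\label{eq:length}
\E\sum_{i\le\eta}m(D_i)\le2\qquad\text{and}\qquad\E[2\eta]\le4e^{3v}\le e^{5v}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
By \eqref{eq:length}, the round ends almost surely. The unchecked queries are independent of $V$. By Hoeffding's inequality, the round is therefore unsound with probability at most $\E[2\eta]\,e^{-nu^2/8}\le e^{-6v}$.

Suppose that the round is sound. An answer given in line 3 has error at most $u/4$. A query that passes line 3 has $|T[q]-\D[q]|\le3u/4$. This gives the bound on $D$, and it bounds the error of the answer by $\tau/2+u+3u/4\le\tau$.
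\end{proof}

\begin{lemma}\label{lem:stable}
If $T$ and $T'$ differ in one point, the transcripts of their unchecked runs are within total variation distance $28v/(nu)$.
\end{lemma}
\begin{proof}
Put $\Delta=1/(nu)\le1/v$. Fix an unfinished transcript, and with it the next query and ruler. Let $D,D'$ be the values in line 5 under $T,T'$, and let $\pi,\pi'$ be the laws of the next answer and share. We have $|D-D'|\le\Delta$.

If $D>2$, both noisy means lie within $2u$ of $T[q]$, so the answers are identical. If $D\le2$, then by \eqref{eq:shift} and (M2) the laws of the answers have $h^2\le3\Delta^2\le36v^2\Delta^2m(D)$. The share is drawn independently of the answer, so adding (M1) gives
\[
h^2(\pi,\pi')\le196\,v^2\Delta^2\,m(D).
\]
Let $\bar\pi=(\pi+\pi')/2$. Then
\[
\mathrm{KL}(\pi\,\|\,\bar\pi)\le\chi^2(\pi\,\|\,\bar\pi)=\frac12\sum\frac{(\pi-\pi')^2}{\pi+\pi'}\le h^2(\pi,\pi').
\]
Let $\Pi,\Pi'$ be the laws of the first $k$ steps of the two transcripts, padded with blanks after completion. Let $\bar\Pi$ be the law obtained by using $\bar\pi$ at every step. The chain rule and \eqref{eq:length} give $\mathrm{KL}(\Pi\,\|\,\bar\Pi)\le392v^2\Delta^2$. By Pinsker's inequality, $\Pi$ is within total variation distance $14v\Delta$ of $\bar\Pi$. By symmetry, so is $\Pi'$. Both runs end almost surely, so letting $k\to\infty$ proves the lemma.
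\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abort}]
We use the monitor argument of \cite{BNS} with the exponential mechanism \cite{MT}. Let
\[
Y=\max_{i\le\eta}\big|T[q_i]-\D[q_i]\big|
\]
in the unchecked run, and put $\epsilon=u/100$. From the $2\eta$ functions $q_i$ and $1-q_i$, select $q^*$ with probability proportional to $\exp\big(\epsilon n(T[q]-\D[q])\big)$. The selection has entropy at most $\ln(2\eta)$, so its expected score is at least $Y-\ln(2\eta)/(\epsilon n)$. By Jensen's inequality and \eqref{eq:length},
\[
\E Y\le\E\big[T[q^*]-\D[q^*]\big]+\frac{5v}{\epsilon n}.
\]

Given the transcript, changing one point of $T$ multiplies each selection probability by a factor between $e^{-2\epsilon}$ and $e^{2\epsilon}$. With Lemma~\ref{lem:stable}, such a change moves the law of $q^*$ by at most $\zeta=28v/(nu)+2\epsilon$ in total variation.

Now take a point $x$ of $T$, and let $\tilde q$ be the function selected when $x$ is replaced by an independent sample. Then $\tilde q$ is independent of $x$ and has the same law as $q^*$. Hence $\E[q^*(x)]\le\E[\tilde q(x)]+\zeta=\E\big[\D[q^*]\big]+\zeta$. Averaging over the points of $T$ and using $n\ge10^5v/u^2$,
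\[
\E Y\le\frac{28v}{nu}+2\epsilon+\frac{5v}{\epsilon n}\le(0.00028+0.02+0.005)\,u<\frac u{32}.
\]
A sound round can abort only if $Y>u/4$. By Markov's inequality and Lemma~\ref{lem:sound}, the round aborts with probability at most $\frac18+e^{-6}<\frac15$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meters}]
Let $\Delta=|D-D'|\le1/v$. Let $p,p'\le\frac12$ be the probabilities of a nonzero share at $D,D'$. We use the inequality $4v^2\le e^{2v}$ for (M3).

For the flat meter, $m(D)=p/K$. This equals $1/(2v^2)$ for $D\le2$, and always lies between $e^{-v}/(2v^2)$ and $1/(2v^2)$, because $L\le v$. So (M2) and (M3) hold. Also $|\ln(p'/p)|\le L\Delta\le1$. By \eqref{eq:bern}, $h^2(\mu_D,\mu_{D'})\le pL^2\Delta^2=v^2\Delta^2m(D)$.

For the graded meter, the exponent $\lfloor d+\xi\rfloor$ lies almost surely in $\{-1,\dots,s\}$ and in $[d-2,d+1]$. So the shares lie in a finite subset of $[0,1]$, and
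\[
\frac p{v^2}\max\Big\{\frac14,\frac{4^d}{16}\Big\}\le m(D)\le\frac{4\cdot4^de^{-2^d}}{v^2}\le\frac3{v^2}.
\]
We have $p=1/e$ for $D\le2$, and $p\ge e^{-v}$ always. This gives (M2) and (M3).

For (M1), let $d'$ correspond to $D'$. Then
\[
|\ln(p'/p)|=|2^d-2^{d'}|\le2^{\max\{d,d'\}}\Delta\le\min\{1,\,2\cdot2^d\Delta\}.
\]
Let $\omega,\omega'$ be the laws of the two exponents. By \eqref{eq:shift} and \eqref{eq:bern},
\begin{align*}
h^2(\mu_D,\mu_{D'})&=h^2\big(\mathrm{Ber}(p),\mathrm{Ber}(p')\big)+\sqrt{pp'}\,h^2(\omega,\omega')\\
&\le(4\cdot4^d+6)\,p\Delta^2\le10\cdot4^dp\Delta^2\le160\,v^2\Delta^2m(D).\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

Validity and sustainability follow from Theorems~\ref{thm:valid} and~\ref{thm:sustain}. For the cost, put
\[
\ell=\ln(eM),\qquad\rho_s=\frac{b_s}{4^s}=\frac{24n_0(s+2)^6}{2^s}.
\]
Consider a query at scale $s$ that reaches line 5, and let $d$ be its value in the graded meter. By the proof of Lemma~\ref{lem:meters}, its price is at most $4\rho_s4^d$. Its conditional expected price is at most $4\rho_s4^de^{-2^d}\le3\rho_s$.

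Let $t$ be least such that $2^s\ge y(s+2)^6$ for all $s\ge t$. Then $t=O(\ln(ey))$ and $2^t\le2y(t+1)^6$, so $n_t=O(n_0y\ln^{12}(ey))$. By Lemma~\ref{lem:walk}, the expected revenue from scales below $t$ and from unsound rounds is within the claimed bound. From now on we consider only scales $s\ge t$. There $\rho_s\le24n_0/y$ and $2^s\ge2\ell$.

Three kinds of the user's queries are cheap in expectation.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item The unlisted queries cost $O(Bn_0/y)=O(n_0\sqrt B)$ in total.
\item A query at a scale with $2^s>M^2$ has expected price $O(n_02^{-s/2})=O(n_0/M)$. These cost $O(n_0)$ in total.
\item A query with $2^d\ge2\ell$ has expected price at most $12\rho_se^{-\ell}$, since $x^2e^{-x}\le3e^{-x/2}$ for $x\ge0$. These also cost $O(n_0)$ in total.
\end{itemize}

Call the user's other queries in sound rounds \emph{residual}. A residual query is listed, has $2^s\le M^2$, and has $2^d<2\ell$. Its price is therefore at most $16\ell^2\rho_s=O(n_0\ell)$ with certainty.

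Let $j\ge1$ be least with $2^j\ge\ell$. Then $2^j\le2\ell\le2^s$, so every round under consideration maintains $S_j$. We claim that the current copy of $S_j$ is inaccurate on every residual query $q$, meaning that $|S_j[q]-\D[q]|>\delta_j$. Otherwise,
\[
\dist(\D[q],\Cuts)\ge4\delta_j\ge4(s+1)u_s .
\]
Lemma~\ref{lem:sound} would then give $D\ge s+2$. Hence $d=s$ and $2^d\ge2\ell$, a contradiction. There are now two cases.

\emph{The copy was bought before the query's list was written.} For each list, at most one such copy is still in use afterwards. The revenue collected during that copy's lifetime, excluding its last step, is less than $10^4j^2k_j=O(n_0\ell\ln^6(e\ell))$. A residual query at its last step adds $O(n_0\ell)$. Over all $r$ lists, this case costs $O(n_0r\ell\ln^6(e\ell))$.

\emph{The copy was bought after the query's list was written.} A new copy is independent of all lists written so far. By Hoeffding's inequality, it is inaccurate on some query in those lists with probability at most
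\[
2M\exp(-2k_j\delta_j^2)\le2M(eM)^{-10}.
\]
A round at scale $s$ buys at most $4n_s/n_0=O(4^s)$ copies. By Lemma~\ref{lem:walk}, the expected number of copies bought at scales with $2^s\le M^2$ is $O(M^4)$. So this case ever occurs with probability $O(M^{-5})$. All residual queries together cost $O(n_0M\ell)$, so it contributes $O(n_0)$ in expectation.

Adding the contributions gives $O(n_0y\ln^{12}(ey))$, and $n_0=O(1/\tau^2)$. \qed

\end{document}
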